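\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\title{Tight Exponential Bounds for\\ the Strongly Stable Matching Problem with Closures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study strongly stable matchings between doctors and hospitals in which some hospitals are closable, that is, they cannot block when they are unmatched.
Kamiyama proved that the existence problem is NP-complete, and that it is polynomial-time solvable if every doctor ranks the closable hospitals last.
We determine how far this positive result extends.
If $k$ doctors prefer some closable hospital to some non-closable one, then the problem can be solved in $O^*(2^k)$ time, and the base $2$ can be lowered if and only if it can be lowered for circuit satisfiability.
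Under the Strong Exponential Time Hypothesis, it cannot be lowered even if $k$ is replaced by the number of all doctors and the whole instance has only two ties, each of length two.
With one tie, the problem is polynomial-time solvable.
We also prove that, with $n$ hospitals, the maximum number of inequivalent stable matchings that are Pareto optimal for the doctors among stable matchings is $\Theta(\varphi^n/\sqrt{n})$, where $\varphi$ is the golden ratio.
A list of stable matchings representing all of them can be found in $O^*(\varphi^{n+o(n)})$ time.
\end{abstract}

\section{Introduction}

The subject of this paper is the one-to-one stable matching problem~\cite{GS62} between doctors and hospitals whose preferences may have ties.
A matching is strongly stable if no doctor and hospital can pair up so that one of them gains and the other does not lose.
Such a matching need not exist, but its existence can be decided in polynomial time~\cite{Irving94,Manlove99}.

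Kamiyama~\cite{Kamiyama24} introduced a variant in which a set $S$ of hospitals is closable.
An unmatched hospital in $S$ is closed, and it takes part in no blocking pair.
He proved that the existence problem is NP-complete, even if all degrees are at most three and the doctors rank the closable hospitals first.
He also gave polynomial-time algorithms for the case where every doctor has degree at most two, and for separated preferences, where the doctors rank the closable hospitals last.
The algorithm for separated preferences handles both strongly stable matchings and envy-free matchings~\cite{GSV19}.
If a stable matching exists, it returns one that is best for all the doctors at once.

We ask what is lost when separation fails.
Call a doctor exceptional if she strictly prefers some closable hospital to some non-closable one.
Let $k$ be the number of exceptional doctors, and let $r$ be the number of non-closable hospitals.
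The answer is governed by
\begin{equation*}
\beta(k,r) := \max_{0 \le i \le r}\binom{k}{i}.
\end{equation*}

Our results are the following.
First, the problem can be solved in $O^*(\beta(k,r))$ time, and hence in $O^*(2^k)$ time, however long the preference lists are (see Theorem~\ref{thm:algorithm}).
For every $c>1$, it can be solved in $O^*(c^k)$ time if and only if satisfiability of circuits with $n$ inputs can be decided in $O^*(c^n)$ time (see Theorem~\ref{thm:equivalence}).

Second, two ties suffice for hardness.
Consider instances whose preferences come from master lists and contain, in total, two ties of length two.
They are NP-complete under both of the restrictions in Kamiyama's hardness theorem (see Theorem~\ref{thm:degree}).
Under the Strong Exponential Time Hypothesis (SETH), the exponent of our algorithm is optimal for instances with master lists and two such ties, even if $k$ is replaced by the number of all doctors.
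We prove this when $r$ is a constant fraction of the number of doctors and when $r$ is a large constant (see Theorem~\ref{thm:seth}).
An instance with one tie, of any length, can be solved in polynomial time (see Theorem~\ref{thm:one_tie}).

Third, we determine how badly a best stable matching for the doctors can fail to exist.
Count the stable matchings that are Pareto optimal for the doctors among stable matchings, identifying two if every doctor is indifferent between them.
For all $k,r \ge 1$, the maximum of this number is exactly $\beta(k,r)$ (see Theorem~\ref{thm:count}).
It is $\Theta(\varphi^n/\sqrt{n})$ for $n$ hospitals and $\Theta(\psi^n/\sqrt{n})$ for $n$ agents, where $\varphi = 1.618\ldots$ is the golden ratio and $\psi = 1.324\ldots$ is the real root of $x^3=x+1$.
We give listing algorithms with the same bases (see Theorem~\ref{thm:golden}).
These also decide existence, and they improve on the base $2$ per hospital that results from trying every set of closed hospitals.
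We do not prove that $\varphi$ and $\psi$ are optimal for the decision problem.

\paragraph{Related work.}

To our knowledge, the results of~\cite{Kamiyama24} are the only published bounds for this problem.
The reduction there uses linearly many ties.
Our Lemma~\ref{lem:best} extends the pre-processing in~\cite{Kamiyama24} to forbidden edges, and its proof uses the Hall-set argument of~\cite{GSV19,Irving94,Kamiyama24,Manlove99}.

Hospitals may also close in the lower-quota model of Bir\'o, Fleiner, Irving, and Manlove~\cite{BFIM10}.
For that model with strict preferences, Boehmer and Heeger~\cite{BH20} gave a polynomial-time algorithm when the set of open hospitals is prescribed.
They also proved W[1]-hardness with respect to the number of doctors, in contrast with our Theorem~\ref{thm:algorithm}.

Boehmer, Bredereck, Heeger, and Niedermeier~\cite{BBHN21} proved that, under strict preferences, it is NP-complete to decide whether a given pair can be made stable by adding agents.
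The intermediate problem in Section~\ref{sec:two_ties} is a control problem of the same kind.

The maximum number of stable matchings in the classical model is known to be simply exponential~\cite{KOW18}; see~\cite{KWY26,PP21} for better upper bounds.
We count something different.
In the classical model our quantity equals one.

Our reductions use Berkowitz's treatment of slice functions~\cite{Berkowitz82} and the grouping of variables that is standard in lower bounds based on SETH (e.g., \cite{Cygan16,PW10}).
Our counting bound uses the set-pair inequality of Bollob\'as~\cite{Bollobas65}.

\section{Problem Formulation}

Write $[n] := \{1,\dots,n\}$.
The notation $O^*$ hides a polynomial in the input size whose degree does not depend on any parameter.

An instance consists of a simple bipartite graph $G=(D,H;E)$, a set $S \subseteq H$ of \emph{closable} hospitals, and preferences.
The vertices in $D$ are \emph{doctors}, and those in $H$ are \emph{hospitals}.
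Define $N := H \setminus S$ and $r := |N|$.
Let $E(v)$ be the set of edges at a vertex $v$.
The preference $\succsim_v$ is a total preorder on $E(v) \cup \{\emptyset\}$ in which $\emptyset$ is strictly worst.
Its strict and symmetric parts are $\succ_v$ and $\sim_v$.
We display a preference by listing neighbors, as in $d \colon h_1 \succ h_2 \sim h_3$.

A \emph{tie} is an indifference class of one vertex that has at least two edges, and its \emph{length} is its size.
Ties of different vertices are counted separately.
An instance \emph{has master lists} if one total preorder on $H$ induces the preferences of all doctors, and one total preorder on $D$ induces those of all hospitals.

For a matching $\mu$, let $\mu(v)$ be its edge at $v$, or $\emptyset$ if $\mu$ does not cover $v$.
Define
\begin{equation*}
C(\mu) := \{h \in S \mid \mu(h) = \emptyset\}, \qquad
F(\mu) := \{h \in N \mid \mu(h) \neq \emptyset\}.
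\end{equation*}
The hospitals in $C(\mu)$ are \emph{closed}.
An edge $e=(d,h)$ \emph{blocks} $\mu$ if the following conditions hold.
\begin{itemize}
\item $h \notin C(\mu)$.
\item $e \succsim_d \mu(d)$ and $e \succsim_h \mu(h)$, and at least one of these two relations is strict.
\end{itemize}
A matching is \emph{stable} if no edge blocks it.
It is \emph{strongly stable} if it is stable when $S$ is replaced by $\emptyset$.
The \emph{decision problem} asks whether a stable matching exists.

A doctor $d$ is \emph{exceptional} if $(d,s) \succ_d (d,h)$ for some edges with $s \in S$ and $h \in N$.
Let $K$ be the set of exceptional doctors, and let $k := |K|$.
The separated instances of~\cite{Kamiyama24} have $k=0$.

A matching $\mu$ \emph{dominates} a matching $\sigma$ if $\mu(d) \succsim_d \sigma(d)$ for every $d \in D$.
Two matchings are \emph{equivalent} if each dominates the other.
A stable matching is \emph{maximal} if every stable matching that dominates it is equivalent to it.
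Let $\omega$ be the number of equivalence classes of maximal stable matchings.
A \emph{complete list} is a set of stable matchings such that every stable matching is dominated by a member.
Thus $\omega$ is the minimum size of a complete list, and a complete list is empty exactly when no stable matching exists.

By the sparsification lemma~\cite{IPZ01}, we may use the following forms of the usual hypotheses.
The Exponential Time Hypothesis (ETH) implies that 3-SAT with $n$ variables and $m$ clauses cannot be solved in $2^{o(n+m)}$ time.
SETH implies that, for every $\delta>0$, there are $q$ and $\Delta$ such that $q$-SAT with $n$ variables and at most $\Delta n$ clauses cannot be solved in $O^*(2^{(1-\delta)n})$ time.

\section{Hardness}

\subsection{Circuits}

Here we simulate a circuit with one exceptional doctor for each input, and one more for the output.

\begin{theorem} \label{thm:circuit}
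Given a Boolean circuit $\Phi$ with $n$ inputs and an integer $t \in [n-1]$, we can construct in polynomial time an instance with $k=n+1$ and $r=t+1$ that has a stable matching if and only if $\Phi$ accepts a vector with exactly $t$ ones.
\end{theorem}
\begin{proof}
We first remove negations as in~\cite{Berkowitz82}.
Move the negations of $\neg\Phi$ to the inputs.
On vectors with exactly $t$ ones, $\neg x_i$ holds if and only if at least $t$ of the other inputs are $1$, and a sorting network computes this condition.
We obtain a polynomial-size circuit $\Psi$ of binary AND and OR gates that agrees with $\neg\Phi$ on these vectors.
We may assume that its output is a gate with no successor.
A \emph{node} is an input or a gate.

For an input $\gamma = x_i$, let $D_\gamma$ consist of one doctor $d_i$.
For a gate $\gamma$, let $D_\gamma$ consist of two doctors.
Each of these doctors \emph{owns} some new closable hospitals, which \emph{watch} some nodes.
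\begin{itemize}
\item The doctor $d_i$ owns one hospital, which watches nothing.
\item Each doctor of an AND gate owns two hospitals, one watching each predecessor.
\item Each doctor of an OR gate owns one hospital, which watches both predecessors.
\end{itemize}
Thus a gate has value $1$ if and only if every hospital owned by its doctors watches a node of value $1$.
A closable hospital is adjacent to its owner and to the doctors of the nodes that it watches, and it is indifferent among them.
The doctors have strict preferences.
A doctor in $D_\gamma$ lists the hospitals that she owns first.
She then lists the hospitals watching $\gamma$, in an order that is common to $D_\gamma$.

Let $N := \{h_1,\dots,h_t,z\}$.
Append $h_1 \succ \dots \succ h_t$ to the list of every $d_i$, and give every $h_j$ the list $d_1 \succ \dots \succ d_n$.
Add doctors $w,w'$ who are adjacent only to $h_t$, and append $w \sim w'$ to its list.
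Finally, append $z$ to the list of one doctor $u$ of the output gate, add a doctor $u'$ adjacent only to $z$, and set $z \colon u \sim u'$.
The exceptional doctors are $d_1,\dots,d_n$ and $u$.

Suppose that $x$ has exactly $t$ ones and $\Psi(x)=0$.
Match the doctors $d_i$ with $x_i=1$ to $h_1,\dots,h_t$ in increasing order of $i$.
Match each doctor of a node of value $0$ to the best hospital that she owns and that watches no node of value $1$.
Match $u'$ to $z$.
Every neighbor of a covered closable hospital, other than its partner, is matched to a hospital that she owns, which she strictly prefers.
A doctor who prefers $h_j$ to her assignment is ranked by $h_j$ strictly below its partner.
The doctor $u$ prefers her partner to $z$.
Hence the matching is stable.

Conversely, let $\sigma$ be stable.
The hospital $h_t$ is matched to some $d_i$, since otherwise one of $w,w'$ is unmatched and blocks with it.
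This doctor $d_i$ prefers $h_1,\dots,h_{t-1}$ to $h_t$, so these hospitals are covered too.
Set $x_i := 1$ if $d_i$ is matched into $N$, and $x_i := 0$ otherwise.
Then $x$ has exactly $t$ ones.

\begin{claim} \label{claim:watch}
If a node $\gamma$ has value $1$ under $x$, then every hospital watching $\gamma$ is closed.
\end{claim}
\begin{proof}
We use induction along the circuit.
If $\gamma = x_i$, then $d_i$ strictly prefers every hospital watching $\gamma$ to her partner.
Such a hospital is indifferent among its neighbors, so it must be closed.
If $\gamma$ is a gate, then all hospitals owned by its two doctors are closed, by induction.
Suppose that some hospital watching $\gamma$ is covered, and let $h$ be the first one in the common order.
One of the two doctors is not matched to $h$, and every hospital that she prefers to $h$ is closed.
She blocks with $h$, a contradiction.
\end{proof}

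If $\Psi(x)=1$, then Claim~\ref{claim:watch} shows that every neighbor of $u$ other than $z$ is closed.
Then one of $u,u'$ is unmatched and blocks with $z$.
Hence $\Psi(x)=0$, that is, $\Phi(x)=1$.
\end{proof}

\subsection{Two ties} \label{sec:two_ties}

An instance is \emph{serial} if it has master lists that are linear orders.
For $T \subseteq S$, define a matching ${\sf sd}(T)$ by serial dictatorship.
The doctors move in the master order, and each takes her best neighbor that is outside $T$ and not yet taken, if there is one.
A \emph{test} is a serial instance with two distinct hospitals $h^+,h^- \in N$.
A set $T$ \emph{passes} the test if ${\sf sd}(T)$ covers $h^+$ and does not cover $h^-$.

A \emph{two-tie instance} is an instance that has master lists and exactly two ties, each of length two.

\begin{lemma} \label{lem:test}
By adding four doctors and one non-closable hospital to a test, we obtain a two-tie instance that has a stable matching if and only if some set passes the test.
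\end{lemma}
\begin{proof}
Add a non-closable hospital $z$ at the end of the master list on $H$.
Add doctors $u \sim u' \succ w \sim w'$ at the end of the master list on $D$, with the lists
\begin{equation*}
u \colon h^- \succ z, \qquad u' \colon z, \qquad w \colon h^+, \qquad w' \colon h^+.
\end{equation*}
The only ties are $u \sim u'$ at $z$ and $w \sim w'$ at $h^+$.

Suppose that $T$ passes, and consider ${\sf sd}(T) \cup \{(u,h^-),(u',z)\}$.
If an old doctor prefers a hospital to her assignment, then it is closed or held by an earlier doctor.
The doctors $u,u'$ have their first choices, and $h^+$ prefers its partner to $w,w'$.
Hence this matching is stable.

Conversely, let $\sigma$ be stable.
On the old doctors, $\sigma$ agrees with ${\sf sd}(C(\sigma))$.
Indeed, the first old doctor on whom they differ would block $\sigma$ with her partner in ${\sf sd}(C(\sigma))$.
The hospital $h^+$ is matched to an old doctor, since otherwise $w$ or $w'$ blocks with it.
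Also $(u,h^-) \in \sigma$, since otherwise one of $u,u'$ is unmatched and blocks with $z$.
Thus $C(\sigma)$ passes.
\end{proof}

The next theorem strengthens \cite[Theorem~1]{Kamiyama24}.
The arrangement of literals and occurrences in its proof follows the reduction given there.

\begin{theorem} \label{thm:degree}
The decision problem is NP-complete for two-tie instances satisfying the following conditions.
\begin{itemize}
\item Every doctor strictly prefers each closable neighbor to each non-closable neighbor.
\item Every vertex has degree at most three.
\end{itemize}
Under ETH, it cannot be solved in $2^{o(|D|+|H|)}$ time for these instances.
\end{theorem}
\begin{proof}
Membership in NP is clear.
We reduce from satisfiability of formulas in which every clause has at most three literals and every literal occurs at most twice.
Any 3-CNF formula can be put in this form with a linear increase in size: give each occurrence its own variable, and link the copies of a variable by a cycle of implications~\cite{Tovey84}.

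For each literal $\ell$, create a closable hospital ${\sf g}_\ell$.
For each occurrence $o$ of $\ell$, create a closable hospital $s_o$ and a doctor $p_o \colon s_o \succ {\sf g}_\ell$.
For each variable $x$, create a doctor $a_x \colon {\sf g}_x \succ {\sf g}_{\neg x}$.
Put all the $p_o$ before all the $a_x$ in the master list.
This is a serial instance.

\begin{claim} \label{claim:sat}
The formula is satisfiable if and only if, for some $T \subseteq S$, the following hold in ${\sf sd}(T)$.
\begin{description}
\item[(i)] Every clause has an occurrence $o$ such that $p_o$ is unmatched.
\item[(ii)] Every $a_x$ is matched.
\end{description}
\end{claim}
\begin{proof}
Given a satisfying assignment, let $T$ consist of ${\sf g}_\ell$ for each true literal $\ell$ and $s_o$ for each of its occurrences.
Then the doctors of true occurrences are unmatched, every other $p_o$ takes $s_o$, and $a_x$ takes the hospital of its false literal.
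Conversely, given $T$, make $\ell$ false when ${\sf g}_\ell$ is taken by some $a_x$.
By (ii), this defines an assignment.
If $p_o$ is unmatched, then the hospital of its literal was already unavailable at her turn, so this literal is true.
\end{proof}

We collect these conditions by two operations on distinct doctors $d,d'$.
Each operation adds a doctor $v$ and some non-closable hospitals at the ends of the master lists.
\begin{description}
\item[OR.] Add one hospital adjacent to $d$, $d'$, and $v$.
\item[AND.] Add one hospital adjacent to $d$ and $v$, and another adjacent to $d'$ and $v$.
\end{description}
For every $T$, an operation affects no old doctor other than $d,d'$.
Each of these takes a new hospital only if she was unmatched before.
After OR (resp.\ AND), $v$ is unmatched if and only if at least one (resp.\ each) of $d,d'$ was unmatched before.

Using every doctor as an operand at most once, we obtain doctors $v^+$ and $v^-$ such that $v^+$ is unmatched exactly when (i) holds in the initial instance, and $v^-$ is unmatched exactly when (ii) fails there.
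Add non-closable hospitals $h^+$ and $h^-$ at the end of the master list, adjacent only to $v^+$ and $v^-$, respectively.
By Claim~\ref{claim:sat}, some set passes this test if and only if the formula is satisfiable.

Now apply the construction of Lemma~\ref{lem:test}.
Every doctor is created with at most two edges and later receives at most one.
Every hospital has at most three neighbors.
The closable hospitals come first in the master list, and the number of vertices is linear in the size of the formula.
\end{proof}

For a tight bound we need a test in which almost every doctor carries information.

\begin{lemma} \label{lem:select}
Let $\mathcal{A}_1,\dots,\mathcal{A}_m$ be families of subsets of a finite set $P$, and let $t \in [|P|]$.
We can construct in polynomial time a test with $|P|+m$ doctors, $|P|+\sum_j|\mathcal{A}_j|$ closable hospitals, and $t+1$ non-closable hospitals, for which the following are equivalent.
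\begin{description}
\item[(i)] Some set passes the test.
\item[(ii)] There is a set $X \subseteq P$ with $|X|=t$ such that every $\mathcal{A}_j$ has a member disjoint from $X$.
\end{description}
\end{lemma}
\begin{proof}
The doctors, in the master order, are the elements of $P$ followed by $a_1,\dots,a_m$.
The hospitals, in the master order, are as follows.
\begin{itemize}
\item For each $d \in P$, a closable hospital $s_d$ adjacent only to $d$.
\item For each $j \in [m]$ and $A \in \mathcal{A}_j$, a closable hospital $s_{j,A}$ with neighbors $A \cup \{a_j\}$.
\item Non-closable hospitals $h_1,\dots,h_t$, each adjacent to all of $P$. Set $h^+ := h_t$.
\item A non-closable hospital $h^-$ adjacent to $a_1,\dots,a_m$.
\end{itemize}

Suppose that $T$ passes.
Since $h_t$ is covered, so are $h_1,\dots,h_{t-1}$.
Let $X$ be the set of their $t$ partners.
Since $h^-$ is not covered, every $a_j$ takes some $s_{j,A}$.
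This hospital was available at the turn of every doctor in $P$, and the doctors in $A$ prefer it to $h_1,\dots,h_t$.
Hence $A \cap X = \emptyset$.

Conversely, given $X$, choose $A_j \in \mathcal{A}_j$ disjoint from $X$ for each $j$.
Let $T$ consist of all $s_d$ with $d \in X$ and all $s_{j,A}$ with $A \neq A_j$.
In ${\sf sd}(T)$, each $d \in P \setminus X$ takes $s_d$, the doctors in $X$ take $h_1,\dots,h_t$, and $a_j$ takes $s_{j,A_j}$.
Thus $T$ passes.
\end{proof}

Let $\eta(\alpha) := -\alpha\log_2\alpha-(1-\alpha)\log_2(1-\alpha)$.
Note that $\beta(k,r) \le |D|^r$, and that $\beta(k,r) \le 2^{\eta(\alpha)|D|}$ if $r \le \alpha|D|$ and $\alpha \le 1/2$.

\begin{theorem} \label{thm:seth}
Assume SETH, and let $0<\varepsilon<1$.
The following statements hold for the decision problem on two-tie instances.
\begin{description}
\item[(i)] For every $\alpha \in (0,1/2]$, the instances with $r \le \alpha|D|$ cannot be solved in $O^*(2^{(1-\varepsilon)\eta(\alpha)|D|})$ time.
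In particular, there is no $O^*((2-\varepsilon)^{|D|})$-time algorithm.
\item[(ii)] There is no $O^*(f(r)\,|D|^{(1-\varepsilon)r})$-time algorithm, for any function $f$.
\end{description}
\end{theorem}
\begin{proof}
Fix $q$ and $\Delta$, and take a $q$-CNF formula with $n$ variables and $M \le \Delta n$ clauses.
The construction uses positive integers $g,\lambda,b,\rho,L$ with $g\lambda \ge n$ and $2^\lambda \le \binom{b}{\rho}$.

Split the variables into $g$ groups of size at most $\lambda$, and the clauses into $\lceil M/L \rceil$ batches of size at most $L$.
Let $P$ be the union of disjoint sets $P_1,\dots,P_g$ of size $b$.
For each $i \in [g]$, fix an injection ${\sf code}_i$ from the assignments of group $i$ to the $\rho$-element subsets of $P_i$.
If $\theta = (\theta_i)_{i \in I}$ assigns the groups in $I \subseteq [g]$, then define
\begin{equation*}
A(\theta) := \bigcup_{i \in I}\bigl(P_i \setminus {\sf code}_i(\theta_i)\bigr).
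\end{equation*}
For each group, form the family of all $A(\theta)$ where $\theta$ assigns this group alone.
For each batch, form the family of all $A(\theta)$ where $\theta$ assigns the groups that occur in the batch and satisfies the batch.
Set $t := g\rho$.

Suppose that $X$ satisfies condition (ii) of Lemma~\ref{lem:select}.
The family of group $i$ gives an assignment $\theta_i$ with $X \cap P_i \subseteq {\sf code}_i(\theta_i)$.
Since $|X|=g\rho$, all these inclusions are equalities.
Hence $A(\theta')$ is disjoint from $X$ only if $\theta'$ agrees with $(\theta_1,\dots,\theta_g)$.
The families of the batches now show that this assignment satisfies the formula.
Conversely, a satisfying assignment gives the set $X=\bigcup_i {\sf code}_i(\theta_i)$.

Lemmas~\ref{lem:select} and~\ref{lem:test} therefore give a two-tie instance that has a stable matching if and only if the formula is satisfiable.
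It satisfies
\begin{equation*}
|D| = g(b+1)+\lceil M/L \rceil+4, \qquad r = g\rho+2, \qquad
|S| \le gb+g2^\lambda+\lceil M/L \rceil 2^{qL\lambda},
\end{equation*}
and it can be constructed in time polynomial in $n$ and these bounds.

Suppose that (i) fails.
Put $\rho := \lfloor \alpha b \rfloor$ and $\lambda := \lfloor \log_2\binom{b}{\rho} \rfloor$.
Since $\lambda/b \to \eta(\alpha)$ as $b \to \infty$, we can fix $b$ with $\eta(\alpha)(b+1) \le (1+\varepsilon/2)\lambda$.
Put $L := \lceil 2\Delta/\varepsilon \rceil$ and $g := \lceil n/\lambda \rceil$.
The instance has $O(n)$ vertices, and $\eta(\alpha)|D| \le (1+\varepsilon)n+O(1)$.
Moreover, $r \le \alpha gb+2 \le \alpha|D|$ once $g \ge 2/\alpha$.
So the formula is decided in $O^*(2^{(1-\varepsilon^2)n})$ time.
As $\varepsilon$ does not depend on $q$ or $\Delta$, this contradicts SETH.

Suppose that (ii) fails.
Let $c$ bound the degree of the hidden polynomial and that of the construction time.
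Put $g := \lceil 2(2+cq)/\varepsilon \rceil$, $\lambda := \lceil n/g \rceil$, $b := 2^\lambda$, and $\rho := L := 1$.
Then $r=g+2$ is a constant, $|D|=O(2^{n/g})$, and there are $O(n2^{qn/g})$ vertices.
The formula is decided in time
\begin{equation*}
O^*\bigl(2^{((1-\varepsilon)(g+2)+cq)n/g}\bigr) \le O^*\bigl(2^{(1-\varepsilon/2)n}\bigr),
\end{equation*}
which again contradicts SETH.
\end{proof}

\section{Useful Lemmas}

We now prepare the matching upper bounds.
Call a matching \emph{fair} if no edge at a covered hospital blocks it.
Every stable matching is fair, and so is the empty matching.
The next lemma is proved in Section~\ref{sec:best}.
The edges of $B$ in it remain in the graph and may still block.

\begin{lemma} \label{lem:best}
For every $B \subseteq E$, we can find in polynomial time a fair matching $\mu_B$ satisfying the following conditions.
\begin{description}
\item[(M1)] $\mu_B \cap B = \emptyset$.
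\item[(M2)] $\mu_B$ dominates every fair matching disjoint from $B$.
\item[(M3)] $|F(\mu_B)| \ge |F(\nu)|$ for every fair matching $\nu$ that is disjoint from $B$ and equivalent to $\mu_B$.
\end{description}
\end{lemma}

\begin{lemma} \label{lem:count}
Suppose that a fair matching $\mu$ dominates a stable matching $\sigma$.
Then $F(\mu) \subseteq F(\sigma)$.
If $|F(\mu)| \ge |F(\sigma)|$, then $\mu$ is stable.
\end{lemma}
\begin{proof}
Let $e=(d,h)$ be an edge with $h \in N$ and $e \succsim_d \mu(d)$.
Then $e \succsim_d \sigma(d)$, so $h \in F(\sigma)$, since otherwise $e$ blocks $\sigma$.
Applying this to the edges of $\mu$ gives $F(\mu) \subseteq F(\sigma)$.
If an edge blocks $\mu$, then its hospital is in $N \setminus F(\mu)$ by fairness, and it is in $F(\sigma)$ by the same observation.
In this case $|F(\mu)|<|F(\sigma)|$.
\end{proof}

\begin{lemma} \label{lem:mix}
Suppose that a fair matching $\mu$ dominates a fair matching $\sigma$.
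For each $d \in D$, define $\nu(d) := \mu(d)$ if $\mu(d) \succ_d \sigma(d)$, and $\nu(d) := \sigma(d)$ otherwise.
Then $\nu$ is a fair matching equivalent to $\mu$.
\end{lemma}
\begin{proof}
If $\nu$ is not a matching, then some hospital $h$ receives edges $\mu(d)$ and $\sigma(d')$, where $\mu(d) \succ_d \sigma(d)$ and $\sigma(d') \sim_{d'} \mu(d')$.
Since $\mu(d)$ does not block $\sigma$, we have $\sigma(d') \succ_h \mu(d)$.
Then $\sigma(d')$ blocks $\mu$ at a covered hospital, a contradiction.
So $\nu$ is a matching, and it is equivalent to $\mu$ by definition.
It dominates both $\mu$ and $\sigma$.
An edge that blocks $\nu$ at a covered hospital $h$ would therefore block whichever of $\mu,\sigma$ contains $\nu(h)$.
Thus $\nu$ is fair.
\end{proof}

For a matching $\sigma$, let $X(\sigma)$ (resp.\ $W(\sigma)$) be the set of exceptional doctors that it matches into $N$ (resp.\ $S$).
For $Y \subseteq K$, let $B(Y)$ be the set of edges between $Y$ and $S$.
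For $T \subseteq S$, let $E(T)$ be the set of edges at $T$.
The following lemma says that one bit for each exceptional doctor is all that must be guessed.

\begin{lemma} \label{lem:doctor}
Let $\sigma$ be stable, and suppose that $X(\sigma) \subseteq Y \subseteq K \setminus W(\sigma)$.
Then $\mu_{B(Y)}$ is stable and dominates $\sigma$.
\end{lemma}
\begin{proof}
Write $\mu := \mu_{B(Y)}$.
Since $\sigma$ is disjoint from $B(Y)$, (M2) shows that $\mu$ dominates $\sigma$.
Let $\nu$ be the matching of Lemma~\ref{lem:mix}.
It is disjoint from $B(Y)$.

Let $d$ be a doctor that $\sigma$ matches into $N$.
Then $\nu$ also matches $d$.
Suppose that it matches her into $S$.
Then $\nu(d)=\mu(d) \succ_d \sigma(d)$, so $d$ is exceptional.
Hence $d \in X(\sigma) \subseteq Y$ and $\mu(d) \in B(Y)$, contrary to (M1).
Thus $\nu$ matches $d$ into $N$.
Together with (M3), this gives $|F(\mu)| \ge |F(\nu)| \ge |F(\sigma)|$, and Lemma~\ref{lem:count} applies.
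\end{proof}

\begin{lemma} \label{lem:hospital}
Let $\sigma$ be stable, and let $T := C(\sigma)$.
Then $\mu_{E(T)}$ is stable and dominates $\sigma$.
Furthermore, if $|T|>r$, then $|X(\sigma)|+|W(\sigma)|<|S|$.
\end{lemma}
\begin{proof}
By (M2), $\mu := \mu_{E(T)}$ dominates $\sigma$, and so $|\mu| \ge |\sigma|$.
By (M1),
\begin{equation*}
|F(\mu)| \ge |\mu|-|S \setminus T| \ge |\sigma|-|S \setminus T| = |F(\sigma)|.
\end{equation*}
Hence $\mu$ is stable by Lemma~\ref{lem:count}.
The last statement follows from $|X(\sigma)| \le r$ and $|W(\sigma)| \le |S|-|T|$.
\end{proof}

\section{Exceptional Doctors}

Our main procedure is Algorithm~\ref{alg:list}.

\begin{algorithm}[h]
Set $\mathcal{L} := \emptyset$.\\
\For{each $Y \subseteq K$ with $|Y| \le r$}
{
  Compute $\mu_{B(Y)}$. If it is stable, add it to $\mathcal{L}$.
}
Return $\mathcal{L}$.
\caption{Algorithm for finding a complete list}
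\label{alg:list}
\end{algorithm}

A second procedure uses the lopsided universal families of Fomin, Lokshtanov, Panolan, and Saurabh~\cite{FLPS16}.
Given a $k$-element set $K$ and integers $i,j \ge 0$ with $i+j \le k$, they construct in $\binom{i+j}{i}2^{o(i+j)}k^{O(1)}$ time a family $\mathcal{F}_{i,j}$ of subsets of $K$ with the following property.
For all disjoint $X,W \subseteq K$ with $|X|=i$ and $|W|=j$, some member contains $X$ and is disjoint from $W$.

\begin{theorem} \label{thm:algorithm}
A complete list can be found in $O^*(\beta(k,r))$ time.
One can also be found in $O^*(\beta(|S|,r)\,2^{o(|S|)})$ time.
\end{theorem}
\begin{proof}
Algorithm~\ref{alg:list} tries at most $(k+1)\beta(k,r)$ sets.
For every stable $\sigma$, it tries $Y=X(\sigma)$.
So its output is a complete list by Lemma~\ref{lem:doctor}.

For the second bound, compute $\mu_{E(T)}$ for every $T \subseteq S$ with $|T| \le r$.
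Also compute $\mu_{B(Y)}$ for every $Y \in \mathcal{F}_{i,j}$ with $i \le r$ and $i+j \le \min\{k,|S|\}$.
Keep the stable matchings.
The time is as claimed, because $\binom{i+j}{i} \le \beta(|S|,r)$.
A stable matching $\sigma$ with $|C(\sigma)| \le r$ is dominated by a stable matching of the first kind, by Lemma~\ref{lem:hospital}.
If $|C(\sigma)|>r$, then the same lemma shows that the pair $(i,j)=(|X(\sigma)|,|W(\sigma)|)$ is tried, and Lemma~\ref{lem:doctor} applies.
\end{proof}

\begin{theorem} \label{thm:equivalence}
For every real $c>1$, the following statements are equivalent.
\begin{description}
\item[(i)] The decision problem can be solved in $O^*(c^k)$ time.
\item[(ii)] Satisfiability of Boolean circuits with $n$ inputs can be decided in $O^*(c^n)$ time.
\end{description}
\end{theorem}
\begin{proof}
Assume (i).
Evaluate the circuit on the all-zero and all-one vectors, and apply Theorem~\ref{thm:circuit} for every $t \in [n-1]$.
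This proves (ii).

Assume (ii).
Given $Y \subseteq K$, we can check in polynomial time whether $\mu_{B(Y)}$ is stable.
For a given instance, this check can be converted in polynomial time into a circuit whose $k$ inputs describe $Y$.
By Lemma~\ref{lem:doctor}, the circuit is satisfiable if and only if a stable matching exists.
This proves (i).
\end{proof}

\section{The Number of Maximal Stable Matchings}

The lower bounds in this section are unconditional.
They come from the following example.

\begin{lemma} \label{lem:example}
For all integers $1 \le i \le a$, there is an instance with $|D|=a+2$, $k=|S|=a$, $r=i$, and $\omega \ge \binom{a}{i}$.
\end{lemma}
\begin{proof}
Let $S := \{s_1,\dots,s_a\}$ and $N := \{h_1,\dots,h_i\}$.
The doctors are
\begin{equation*}
d_j \colon s_j \succ h_1 \succ \dots \succ h_i \quad (j \in [a]), \qquad w \colon h_i, \qquad w' \colon h_i.
\end{equation*}
Every hospital in $N$ lists $d_1 \succ \dots \succ d_a$, and $h_i$ then lists $w \sim w'$.
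As in the proof of Theorem~\ref{thm:circuit}, every stable matching matches exactly $i$ of the doctors $d_j$ into $N$.

For an $i$-element set $J \subseteq [a]$, let $\sigma_J$ match the doctors $d_j$ with $j \in J$ to $h_1,\dots,h_i$ in increasing order, and every other $d_j$ to $s_j$.
A hospital that a doctor prefers to her assignment is closed or has a strictly better partner, so $\sigma_J$ is stable.
Let $J \neq J'$.
A matching that dominates both $\sigma_J$ and $\sigma_{J'}$ matches $d_j$ to $s_j$ for every $j \notin J \cap J'$.
Since $|J \cap J'|<i$, it is not stable.
Thus every complete list has at least $\binom{a}{i}$ members.
\end{proof}

For the upper bounds, recall the theorem of Bollob\'as~\cite{Bollobas65}.
If finite sets satisfy $A_j \cap B_j = \emptyset$ for all $j$ and $A_j \cap B_l \neq \emptyset$ for all $j \neq l$, then
\begin{equation*}
\sum_j \binom{|A_j|+|B_j|}{|A_j|}^{-1} \le 1.
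\end{equation*}
In particular, if $|A_j| \le r$ and $|A_j|+|B_j| \le a$ for all $j$, then there are at most $\beta(a,r)$ pairs.

\begin{lemma} \label{lem:cross}
If $\sigma$ and $\sigma'$ are inequivalent maximal stable matchings, then $X(\sigma) \cap W(\sigma') \neq \emptyset$ and $C(\sigma) \not\subseteq C(\sigma')$.
\end{lemma}
\begin{proof}
Suppose not.
If $X(\sigma) \cap W(\sigma') = \emptyset$, let $B := B(X(\sigma))$.
Otherwise $C(\sigma) \subseteq C(\sigma')$, and we let $B := E(C(\sigma))$.
In either case, $\sigma$ and $\sigma'$ are disjoint from $B$, so $\mu_B$ dominates both.
By Lemma~\ref{lem:doctor} or Lemma~\ref{lem:hospital}, $\mu_B$ is stable.
By maximality, it is equivalent to both $\sigma$ and $\sigma'$, a contradiction.
\end{proof}

\begin{theorem} \label{thm:count}
Every instance satisfies $\omega \le \beta(k,r)$ and $\omega \le 2\beta(|S|,r)$.
For all $k,r \ge 1$, some instance with these parameters and $|S|=k$ has $\omega=\beta(k,r)$.
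\end{theorem}
\begin{proof}
Choose one maximal stable matching from each equivalence class.
By Lemma~\ref{lem:cross}, the pairs $(X(\sigma),W(\sigma))$ satisfy the hypothesis of Bollob\'as's theorem.
This gives $\omega \le \beta(k,r)$.

For the second bound, split the chosen matchings into two parts.
If $|C(\sigma)| \le r$, use the pair $(C(\sigma),S \setminus C(\sigma))$.
If $|C(\sigma)|>r$, use the pair $(X(\sigma),W(\sigma))$, whose total size is less than $|S|$ by Lemma~\ref{lem:hospital}.
By Lemma~\ref{lem:cross}, Bollob\'as's theorem applies to each part and bounds its size by $\beta(|S|,r)$.

For the last statement, choose $i$ with $1 \le i \le \min\{k,r\}$ and $\binom{k}{i}=\beta(k,r)$.
Apply Lemma~\ref{lem:example} with $a=k$, and add $r-i$ isolated non-closable hospitals.
\end{proof}

\begin{theorem} \label{thm:golden}
The following statements hold.
\begin{description}
\item[(i)] The maximum of $\omega$ over instances with $|H|=n$ is $\Theta(\varphi^n/\sqrt{n})$.
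For these instances, a complete list can be found in $O^*(\varphi^{n+o(n)})$ time.
\item[(ii)] The maximum of $\omega$ over instances with $|D|+|H|=n$ is $\Theta(\psi^n/\sqrt{n})$.
For these instances, a complete list can be found in $\psi^{n+o(n)}$ time.
\end{description}
\end{theorem}
\begin{proof}
Let $(j,x) := (1,\varphi)$ in case (i), and $(j,x) := (2,\psi)$ in case (ii).
Then $x^{-j}+x^{-j-1}=1$.
With $p := x^{-j-1}$, we have
\begin{equation} \label{eq:binomial}
\binom{a}{i} = x^{ja+i}\cdot\binom{a}{i}p^i(1-p)^{a-i} \qquad (0 \le i \le a).
\end{equation}
By Stirling's formula, the binomial probability on the right is $O(1/\sqrt{a+1})$ for all $i$, and it is $\Omega(1/\sqrt{a+1})$ for $i=\lceil pa \rceil$.

Given an instance, let $a := \min\{k,|S|\}$ and let $0 \le i \le \min\{a,r\}$.
Then $m := ja+i$ satisfies $m \le n$ and $m \le 3a$.
By \eqref{eq:binomial},
\begin{equation*}
\binom{a}{i} = O\bigl(x^m/\sqrt{m+1}\bigr) = O\bigl(x^n/\sqrt{n}\bigr).
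\end{equation*}
Hence $\beta(a,r)=O(x^n/\sqrt{n})$.
The upper bounds on $\omega$ follow from Theorem~\ref{thm:count}.
The running times follow from Theorem~\ref{thm:algorithm}, where we use the first procedure if $k \le |S|$ and the second one otherwise.

For the lower bounds, let $n$ be large.
Take the largest $a$ with $ja+\lceil pa \rceil \le n-2$, and put $i := \lceil pa \rceil$.
Then $ja+i=n-O(1)$, so $\binom{a}{i}=\Omega(x^n/\sqrt{n})$ by \eqref{eq:binomial}.
The instance of Lemma~\ref{lem:example} has $a+i$ hospitals and $2a+i+2$ vertices.
Adding isolated hospitals brings it to the required size.
\end{proof}

\section{Instances with One Tie}

This section shows that the two ties in Theorems~\ref{thm:degree} and~\ref{thm:seth} are needed.
We use a classical fact about strict preferences~\cite{GS85}.
When hospitals are deleted, no doctor becomes better off in the doctor-optimal stable matching, and no remaining hospital becomes worse off in the hospital-optimal stable matching.

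\begin{theorem} \label{thm:one_tie}
An instance with at most one tie has a stable matching if and only if $G$ or $G-S$ has a strongly stable matching.
Hence such instances can be solved in polynomial time.
\end{theorem}
\begin{proof}
A strongly stable matching of $G$ or $G-S$ is stable, and its existence can be decided in polynomial time~\cite{Irving94,Manlove99}.
For the converse, let $\sigma$ be stable.
If $G-S$ has no tie, then it has a strongly stable matching~\cite{GS62}.
So assume that there is a tie $Q$ at a vertex $v \in D \cup N$.

Break the tie arbitrarily.
Then $\sigma$ is a stable matching of $G-C(\sigma)$ in the classical sense.
Let $\pi_D$ be the doctor-optimal stable matching of $G$, and let $\pi_N$ be the hospital-optimal stable matching of $G-S$, both in the classical sense.
By the above fact, every doctor weakly prefers $\pi_D$ to $\sigma$, and every hospital in $N$ weakly prefers $\pi_N$ to $\sigma$.
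Define $(\pi_1,\pi_2) := (\pi_D,\pi_N)$ if $v \in D$, and $(\pi_1,\pi_2) := (\pi_N,\pi_D)$ if $v \in N$.

Now restore the tie, and suppose that neither matching is strongly stable in its own graph.
An edge can violate the strong stability of $\pi_j$ only if both this edge and $\pi_j(v)$ belong to $Q$.
For $j=1$, this and $\pi_1(v) \succsim_v \sigma(v)$ show that $e \succsim_v \sigma(v)$ for every $e \in Q$.

For $j=2$, we obtain two distinct edges of $Q$, namely a violating edge and $\pi_2(v)$.
Let $e$ be either of them, and let $u$ be its end other than $v$.
Then $e \succsim_u \pi_2(u) \succsim_u \sigma(u)$.
The hospital of $e$ belongs to $N$, because either $v \in N$ or $e$ is an edge of $G-S$.
Since $u$ has no tie and $e$ does not block $\sigma$, we have $e \in \sigma$.
Thus $\sigma$ contains two edges at $v$, a contradiction.
\end{proof}

\section{Proof of Lemma~\ref{lem:best}} \label{sec:best}

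Fix $B \subseteq E$.
We maintain a threshold $\tau(d) \in E(d) \cup \{\emptyset\}$ for each doctor $d$.
Define $D_\tau := \{d \in D \mid \tau(d) \neq \emptyset\}$.
Let $L_\tau$ be the set of edges $e=(d,h) \in E \setminus B$ satisfying the following conditions.
\begin{description}
\item[(L1)] $e \sim_d \tau(d)$.
\item[(L2)] No edge $f=(d',h)$ satisfies $f \succsim_{d'} \tau(d')$ and $f \succsim_h e$ with at least one of the two relations strict.
\end{description}
By (L2), a hospital is indifferent among its edges in $L_\tau$.
For $Z \subseteq D_\tau$, let $\Gamma(Z)$ be the set of neighbors of $Z$ in $L_\tau$.
Call $Z$ \emph{deficient} if $|\Gamma(Z)|<|Z|$.

\begin{algorithm}[h]
For each $d \in D$, let $\tau(d)$ be a best element of $E(d) \cup \{\emptyset\}$.\\
\While{no matching in $L_\tau$ covers $D_\tau$}
{
  Find an inclusion-wise minimal deficient set $Z \subseteq D_\tau$.\\
  For each $d \in Z$, move $\tau(d)$ to the next lower indifference class.
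}
Among the matchings $\mu \subseteq L_\tau$ covering $D_\tau$, return one maximizing $|F(\mu)|$.
\caption{Algorithm for computing $\mu_B$}
\label{alg:best}
\end{algorithm}

To find $Z$, take a maximum matching in $L_\tau$ and an uncovered doctor in $D_\tau$.
Let $Z$ be the set of doctors reachable from her by alternating paths.
Then $|\Gamma(Z)|=|Z|-1$.
Switching along a path to any $d \in Z$ gives a matching that covers $Z \setminus \{d\}$, so $Z$ is minimal.
There are at most $|E|$ iterations, and the last step is a weighted bipartite matching problem.
Hence Algorithm~\ref{alg:best} runs in polynomial time.

\begin{lemma} \label{lem:invariant}
Let $\sigma$ be a fair matching disjoint from $B$.
The following statements hold initially and after every iteration of Algorithm~\ref{alg:best}.
\begin{description}
\item[(i)] $\tau(d) \succsim_d \sigma(d)$ for every $d \in D$.
\item[(ii)] If $d \in D_\tau$ and $\sigma(d) \sim_d \tau(d)$, then $\sigma(d) \in L_\tau$.
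\end{description}
\end{lemma}
\begin{proof}
Statement (i) implies (ii), because an edge $f$ violating (L2) for $\sigma(d)$ would block $\sigma$ at a covered hospital.
Statement (i) holds initially.
Assume that it holds at the start of an iteration, and define $Z_0 := \{d \in Z \mid \sigma(d) \sim_d \tau(d)\}$.
It suffices to prove that $Z_0 = \emptyset$.

By (ii), $\sigma$ matches $Z_0$ to a set $H_0 \subseteq \Gamma(Z)$ through edges of $L_\tau$.
Suppose that $L_\tau$ has an edge $f=(d,h)$ with $d \in Z \setminus Z_0$ and $h \in H_0$.
Then $f \sim_h \sigma(h)$ and $f \sim_d \tau(d) \succ_d \sigma(d)$, contrary to the fairness of $\sigma$.
Thus there is no such edge, and
\begin{equation*}
|\Gamma(Z \setminus Z_0)| \le |\Gamma(Z)|-|Z_0| < |Z \setminus Z_0|.
\end{equation*}
The minimality of $Z$ gives $Z_0 = \emptyset$.
\end{proof}

Let $\mu_B$ be the output, and let $\tau$ be the final thresholds.
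Then $\mu_B(d) \sim_d \tau(d)$ for every doctor $d$.
An edge blocking $\mu_B$ at a covered hospital $h$ would violate (L2) for $\mu_B(h)$, so $\mu_B$ is fair.
Condition (M1) holds because $L_\tau \cap B = \emptyset$, and (M2) follows from Lemma~\ref{lem:invariant}(i).
Finally, let $\nu$ be a fair matching that is disjoint from $B$ and equivalent to $\mu_B$.
The set of doctors that it covers is $D_\tau$, and $\nu \subseteq L_\tau$ by Lemma~\ref{lem:invariant}(ii).
Hence the last step of the algorithm ensures (M3).
This proves Lemma~\ref{lem:best}.

\end{document}
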